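# Structure Discrimination from Linearizations in Block-Oriented Models without Algebraic Loops: an Exact Test for Parallel Feedback Models and a Generic Classification of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which block-oriented structures can reproduce the exact linearizations of a nonlinear system at different setpoints. The models are discrete-time and single-input single-output, with stable rational blocks and a delay in every loop. For parallel feed-forward feedback models, and a continuous family of linearizations on an interval that meets mild regularity conditions, we replace the known necessary conditions by a necessary and sufficient one. It gives the minimal numbers of forward and feedback branches as two ranks. We then consider an arbitrary network with $d$ independent paths and loops. If $d$ suitably placed branches have generic gains and generic numerators of length at least $(d+1)(2d+1)$, then the same number of setpoints suffices to discriminate between all structures with at most $d$ independent paths and loops. Such a structure reproduces the data exactly when its paths and loops have the same touching pattern and the same linear relations as those of the true network.

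## I. Introduction

A block-oriented model is an interconnection of linear dynamic blocks and static nonlinearities (Giri and Bai, 2010). The interconnection has to be chosen before any parameter is estimated, and linear approximations are an inexpensive source of information for that choice (Lauwers *et al.*, 2008; Schoukens and Tiels, 2017).

Schoukens *et al.* (2015a) based the choice on the linearizations at a range of setpoints. Their main theorem lists which poles and zeros can move when both the forward path and the feedback path of a loop consist of parallel branches. The conditions are only necessary, and they concern a short list of structures. The same holds for the later study of Esfahani *et al.* (2016). Rank tests count the branches when there is no feedback (Schoukens *et al.*, 2015b) or only one forward branch. Schoukens *et al.* (2015a) leave the count open for several forward branches combined with feedback.

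We strengthen their theorem in two directions, for models with stable rational blocks and a delay in every loop.

- Theorem 6 characterizes the families of linearizations that a parallel feed-forward feedback model can produce, and it determines both branch numbers. It needs an interval of setpoints and the regularity conditions of Assumption 1, but no genericity.
- Theorem 8 treats every interconnection graph. For generic gains and generic blocks of sufficiently high order, it determines exactly which structures of no greater complexity reproduce an explicit finite number of linearizations. Nothing is assumed about the gains or the orders in the candidate model.

Related work starts from different information. De Iuliis *et al.* (2017) separate the two paths of a linear continuous-time loop with a feedback delay. Identifiability results for linear networks typically assume a known graph (Hendrickx *et al.*, 2019) or known node dynamics (van Waarde *et al.*, 2021). The theory of matrices with equal principal minors (Loewy, 1986; Chatterjee *et al.*, 2024) compares determinants in the same labelled variables. Here the graph, the dynamics and the gains are all unknown, and there is one input and one output.

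The study is theoretical, and noise is not considered. Sufficiency always refers to reproducing the linearizations, not the full nonlinear response.

Sections II and III introduce the models and their linearizations. Section IV contains the discrimination results, and Section V illustrates them. The longer proofs are in the appendices.

## II. Class of systems

Transfer functions are written in the variable $x=z^{-1}$. The ring $\mathcal S$ of causal stable blocks consists of the real rational functions without poles in $|x|\le1$. A block *has a delay* if it vanishes at $x=0$. The *rank* of a family of functions is the dimension of its real linear span.

**Definition 1.** *Structure*

A structure $\Gamma$ is a finite directed graph with nodes $V$ and branches $E$. Parallel branches and self-loops are allowed. It has an input node that no branch enters and a different output node that no branch leaves. Every node and every branch lies on a directed walk from input to output.

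A *path* is a directed path from input to output, and a *loop* is a directed cycle, both without repeated nodes. Two of these *touch* if they share a node. The *complexity* of $\Gamma$ is
$$d(\Gamma)=|E|-|V|+2 .$$
The *closed graph* $\hat\Gamma$ is obtained by merging the input and output nodes. □

The closed graph is strongly connected, and its directed cycles are the paths and loops of $\Gamma$.

**Definition 2.** *Model and linearization*

A model with structure $\Gamma$ places on each branch a cascade of blocks from $\mathcal S$ and continuously differentiable static nonlinearities. Each branch is driven by the signal at its tail. Each node other than the input adds the outputs of its incoming branches. Every loop contains a block with a delay.

For each constant input $s$ under consideration, called a setpoint, the model operates at an equilibrium. If $s$ ranges over an interval, the equilibrium is continuous in $s$. Replacing every nonlinearity by its slope at the equilibrium gives a linear network, which is required to be internally stable. Its transfer function is the linearization $G_s$. A model *reproduces* given transfer functions if they are its linearizations. □

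Remarks:

i) A branch can be a wire, a linear block, a Wiener-Hammerstein system, or a longer cascade.

ii) $G_s$ is the small-signal linearization, called the $\delta$-linearization by Schoukens *et al.* (2015a). They also discuss its relation to the best linear approximation.

## III. Linearization of block-oriented networks

### A. Paths, loops and Mason's rule

Let $F_e$ be the product of the linear blocks on branch $e$, and let $\gamma_e(s)$ be the product of its slopes. The linearized branch is $w_e=\gamma_e(s)F_e$. We identify a set of branches with its indicator vector $a\in\mathbb Z^E$ and write $w^a=\prod_e w_e^{a_e}$.

Let $\mathcal D$ be the set of unions of mutually non-touching loops, including the empty union. Let $\mathcal N$ be the set of unions of one path and any number of loops, all mutually non-touching. If $\ell(a)$ is the number of loops in $a$, the rule of Mason (1956) reads
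$$
G_s=\frac{N(w)}{D(w)},\qquad N(w)=\sum_{a\in\mathcal N}(-1)^{\ell(a)}w^a,\qquad D(w)=\sum_{a\in\mathcal D}(-1)^{\ell(a)}w^a. \tag{1}
$$
Here $D(w)$ is the determinant of the linearized node equations. Internal stability therefore means that $D(w)$ has no zero in $|x|\le1$.

Let $\Lambda\subset\mathbb Z^E$ be the group of integer circulations of $\hat\Gamma$, that is, the flows that are conserved at every node. The fundamental cycles of a spanning tree form a basis, so $\Lambda$ has rank $d=d(\Gamma)$.

The paths and loops generate $\Lambda$. Indeed, their sum is strictly positive, adding a multiple of it makes any circulation nonnegative, and a nonnegative circulation is a sum of directed cycles. Thus $d$ is the number of independent paths and loops.

We regard $N$ and $D$ as Laurent polynomials on the torus
$$T=\operatorname{Hom}(\Lambda,\mathbb C^*)\cong(\mathbb C^*)^d,$$
and write $t^a$ for the value of $t\in T$ at $a\in\Lambda$.

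### B. Properties of the linearizations

**Lemma 3.** *Algebraic properties of Mason's rule*

1) $N$ and $D$ are coprime as Laurent polynomials on $T$.

2) Fix $h\in T$. If $t\mapsto D(th)$ divides a linear combination of the monomials $t^a$, $a\in\mathcal D$, then the quotient is constant.

3) If the $d^2$ coordinates of $h_1,\dots,h_d\in T$ are algebraically independent over $\mathbb Q$, then the $d$ functions $t\mapsto (N/D)(th_l)$ are algebraically independent over $\mathbb C$.

Proof: See Appendix 1. □

**Lemma 4.** *Realization of a finite table of gains*

Let blocks $F_e\in\mathcal S$ be given, with $F_e(1)\ne0$ and a delay in every loop. Let $s_1,\dots,s_m$ be distinct setpoints, and let $\gamma_e(s_k)$ be real numbers for which $D(w)$ has no zero in $|x|\le1$. Then a model with polynomial nonlinearities has these blocks and gains.

Proof: Let branch $e$ consist of a polynomial $f_e$ followed by $F_e$, and let $n_e$ be the number of branches entering its head. By Hermite interpolation, choose
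$$f_e(s_k)=\frac{s_k}{n_eF_e(1)},\qquad f_e'(s_k)=\gamma_e(s_k).$$
Setting all node signals equal to $s_k$ gives an equilibrium with the required gains. □

## IV. Structure discrimination

### A. Feed-forward feedback parallel systems

Consider $n_{FF}\ge1$ parallel forward branches with dynamics $F_i$, and $n_{FB}\ge0$ parallel feedback branches with dynamics $H_j$. The feedback branches are driven by the output, and their sum is subtracted from the input. Wires connect this loop to the input and output nodes. Then $d=n_{FF}+n_{FB}$, and
$$
G_s=\frac{\tilde P_s}{1+\tilde P_s\tilde Q_s},\qquad \tilde P_s=\sum_{i=1}^{n_{FF}}\gamma_i(s)F_i,\qquad \tilde Q_s=\sum_{j=1}^{n_{FB}}\beta_j(s)H_j. \tag{2}
$$
The data to be tested can come from any system, subject to the following assumption.

**Assumption 1.** *Observed family*

The setpoint ranges over a compact interval, and $G_s=B_s/A_s$. The real polynomials $A_s,B_s$ have degree at most $n$ and coefficients that are continuous in $s$. Moreover:

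i) For all $s$, $A_s(0)=1$, $A_s$ has no zero in $|x|\le1$, and $B_s(1)\neq0$.

ii) $A_s$ and $B_s$ are coprime for a dense set of setpoints.

iii) The function $s\mapsto B_s(0)$ vanishes identically or is nonzero on a dense set. □

We say that *the zeros move* if the union of the zero sets of the $B_s$ is infinite. Otherwise $B_s/B_s(1)$ takes finitely many values. By continuity it is then independent of $s$, and we say that *the zeros are fixed*.

At a moving zero the forward path transmits nothing, so the feedback does not affect the denominator there. The values of $A_s$ at these zeros should therefore lie on one curve that does not depend on $s$.

**Definition 5.** *Interpolant*

If the zeros move, an interpolant is a real rational function $\Psi$ with $\Psi(0)=1$ and the following property. There is a finite set $Z\subset\mathbb C$ such that, for every $s$, each zero $\zeta\notin Z$ of $B_s$ is a zero of $A_s-\Psi$ of at least the same multiplicity. In particular,
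$$\Psi(\zeta)=A_s(\zeta). \tag{3}$$
If the zeros are fixed, choose any setpoint $s_0$ and take $\Psi=A_{s_0}$ as the interpolant. □

When the zeros move, (3) prescribes $\Psi$ at infinitely many points, so there is at most one interpolant.

**Theorem 6.** *Exact test and number of branches*

Under Assumption 1, a feed-forward feedback parallel model with $n_{FF}$ forward and $n_{FB}$ feedback branches that reproduces the family $G_s$ exists if and only if the following three conditions hold.

a) The interpolant $\Psi$ exists.

b) For every $s$, the functions
$$P_s=\frac{B_s}{\Psi},\qquad Q_s=\frac{A_s-\Psi}{B_s} \tag{4}$$
belong to $\mathcal S$.

c) $n_{FF}\ge\operatorname{rank}\{P_s\}$ and $n_{FB}\ge\operatorname{rank}\{Q_s\}$.

If the zeros move, every such model has $\tilde P_s=P_s$ and $\tilde Q_s=Q_s$, and $\Psi$ has degree at most $(n_{FB}+1)n$.

Proof: See Appendix 2. □

*Discussion:*

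1) The two ranks are the minimal branch numbers, and one model attains both. They are finite whenever a) holds, because the functions (4) then have bounded degree and poles in a fixed finite set. This settles the counting problem of Schoukens *et al.* (2015a) for models without algebraic loops. The rank of the family $G_s$ itself cannot do so, since it is infinite as soon as the poles sweep out an infinite set.

2) The first rank equals that of the numerators $B_s$, as in the open-loop method of Schoukens *et al.* (2015b). The second requires $\Psi$. By the degree bound, $\Psi$ is determined by $2(n_{FB}+1)n+1$ of the values (3).

3) The qualitative rules reappear as the lowest cases. The zeros are fixed exactly when the first rank is one, and $A_s$ is independent of $s$ exactly when the second rank is zero.

4) Different branches may share poles and zeros, their gains may be linearly dependent, and the candidate may contain hidden cancellations of any order. The first two situations are excluded in Schoukens *et al.* (2015a).

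### B. Arbitrary structures

Different graphs can have the same Mason rule up to a change of variables. The next definition makes this precise.

**Definition 7.** *Equivalent structures*

Two structures $\Gamma,\Gamma'$ are equivalent if there is a group isomorphism $\lambda:\Lambda'\to\Lambda$ that maps the paths onto the paths, maps the loops onto the loops, and preserves touching and non-touching. □

In other words, the paths and loops can be matched so that they touch in the same way and satisfy the same integer linear relations. This can be decided by a finite search. Subdividing a branch, reordering two structures in a cascade, and reversing all arrows while exchanging input and output each give an equivalent structure.

**Assumption 2.** *Generic system*

Let $d=d(\Gamma)$ and
$$M=(d+1)(2d+1).$$
The system is linearized at $M$ distinct setpoints $s_1,\dots,s_M$. A spanning tree of $\hat\Gamma$ is fixed, and the $d$ branches outside it are called *free*.

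i) Each tree branch has a fixed block with $F_e(1)\ne0$ and fixed nonzero gains. It can, for instance, be a wire.

ii) Each free branch has $F_e=x^{\tau_e}b_e/c_e$. The integer $\tau_e\ge0$ and the stable denominator $c_e$ are fixed, and the polynomial $b_e$ has a fixed number, at least $M$, of coefficients. The fixed data put a delay in every loop.

iii) The *free parameters* are the coefficients of the $b_e$ and the gains $\gamma_e(s_k)$ of the free branches. They range over the open set on which the $M$ linearizations are internally stable. □

This open set is not empty, because every loop contains a free branch whose gains can be made small. By Lemma 4, almost every point of it comes from a nonlinear model.

**Theorem 8.** *What the linearizations determine*

Let $\Gamma$ be any structure. Under Assumption 2, the following holds for Lebesgue-almost all values of the free parameters. For every structure $\Gamma'$ with $d(\Gamma')\le d(\Gamma)$, a model with structure $\Gamma'$ that reproduces $G_{s_1},\dots,G_{s_M}$ exists if and only if $\Gamma'$ is equivalent to $\Gamma$.

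Proof: See Appendix 3. □

*Discussion:*

1) The structures of least complexity that fit the data form exactly the equivalence class of $\Gamma$. The data thus determine $d$, the numbers of paths and loops, and the touching pattern. The bound on $d(\Gamma')$ is needed, since one can always add a branch with zero gain.

2) This is finer than the pattern of fixed and moving poles and zeros. Two feedback loops in cascade and one forward branch with two feedback branches both have $d=3$, fixed zeros and moving poles. Theorem 8 separates them, because the loops touch only in the second structure.

3) We do not claim that $M$ is optimal, but it must grow at least linearly in $d$. With only $d$ setpoints, the parallel structure with the $d$ blocks $G_{s_k}$ almost always fits, by Lemma 4. Section V gives a linear lower bound for the numerator length as well.

4) The true system must have independently varying gains on $d$ branches. A system with fewer nonlinearities, such as a general linear fractional representation with a single nonlinearity, is covered as a candidate but not as the true system.

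### C. Structures that are determined up to reversal

For well-connected structures, equivalence determines the closed graph itself.

**Corollary 9.** Suppose that $\hat\Gamma$ has no self-loops, is 3-connected as an undirected graph, and remains strongly connected when any one branch is deleted. If $\Gamma'$ is equivalent to $\Gamma$, then contracting branches of $\hat\Gamma'$ gives $\hat\Gamma$, or $\hat\Gamma$ with all arrows reversed. In particular, this holds for every candidate that fits the data in Theorem 8.

Proof: Identify $\Lambda'$ with $\Lambda$. The directed cycles generate a full-dimensional cone $C$, which is the cone of nonnegative circulations of either closed graph.

For each branch $e$ of $\hat\Gamma$, some circulation vanishes on $e$ and is positive elsewhere. Hence none of the inequalities $a_e\ge0$ that define $C$ is redundant.

In $\hat\Gamma'$, contract one at a time a branch whose inequality is redundant. Such a branch is not a self-loop, so the contraction preserves the circulation group and the cone. At the end, the branches of both graphs correspond bijectively to the facets of $C$. Corresponding coordinates are positive multiples of each other. They are equal, since each is integer-valued and takes the value one.

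We obtain a bijection of branches that identifies the circulations. It therefore preserves the undirected cycles, which are their minimal supports. Such a bijection between connected graphs is induced by a graph isomorphism if one of them is 3-connected and has no self-loops (Whitney, 1933). Since the circulation around each cycle is preserved, two branches on a common cycle are both kept or both reversed. In a 3-connected graph any two branches lie on a common cycle. □

## V. Examples

*1) Counting branches.* The simulation in Schoukens *et al.* (2015a) uses
$$F_1=\frac{0.15+0.1x}{1-0.9x},\qquad F_2=\frac{0.12+0.11x}{1-0.77x},\qquad H_1=\frac{x(0.2+0.15x)}{1-0.72x}.$$
Put $p_s=(\gamma_1(s)F_1+\gamma_2(s)F_2)(1-0.9x)(1-0.77x)$. Then
$$B_s=p_s\,(1-0.72x),\qquad A_s=\Psi+\beta_1(s)\,p_s\,x(0.2+0.15x),$$
where $\Psi=(1-0.9x)(1-0.77x)(1-0.72x)$. At the zeros of $p_s$ the unknown gain $\beta_1$ drops out, so (3) recovers $\Psi$. On an interval where Assumption 1 holds, $\gamma_1/\gamma_2$ varies and $\beta_1\neq0$, the two ranks are 2 and 1.

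*2) A family that passes the pole-zero test and fails Theorem 6.* Let
$$G_s=\frac{1-sx}{1-sx/2},\qquad \tfrac14\le s\le\tfrac34 .$$
The pole and the zero both move, which the earlier classification allows for several forward branches with feedback. However, $A_s(1/s)=1/2$ for all $s$. Thus (3) forces $\Psi\equiv1/2$, contradicting $\Psi(0)=1$. No feed-forward feedback parallel model without algebraic loops reproduces this family, however many branches it has.

*3) Short blocks hide the structure.* Put two parallel sections of $r\ge2$ branches each in cascade, so that $d=2r-1$. If all blocks are polynomials with $r$ coefficients, every $G_s$ is a polynomial with $d$ coefficients. By Lemma 4, the parallel structure with blocks $1,x,\dots,x^{d-1}$ then fits at any finite set of setpoints. It has $2r-1$ paths instead of $r^2$. The numerator length in Assumption 2 therefore cannot be lowered to $(d+1)/2$.

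*4) Algebraic loops hide the structure.* With two forward branches $w_1,w_2$ and one feedback branch $w_3$,
$$\frac1{G_s}=w_3+\frac1{w_1+w_2}.$$
With one forward branch $v_1$ and the inner loop $v_2/(1+v_2v_3)$ as feedback,
$$\frac1{G_s}=\frac1{v_1}+\frac1{1/v_2+v_3}.$$
These agree for $v_1=1/w_3$, $v_2=1/w_1$ and $v_3=w_2$. If loops without delay were allowed, $w_1$ and $w_3$ would be invertible in $\mathcal S$ on an open set of parameters. The two structures both have $d=3$ but different numbers of paths, so Theorem 8 would fail. The same exchange for a simple loop is described in Schoukens and Tiels (2017).

## VI. Conclusions

For models with stable rational blocks and a delay in every loop, the linearizations contain more structural information than the pattern of moving poles and zeros. Under Assumption 1, interpolation at the moving zeros gives an exact test for the parallel feed-forward feedback structure, and two ranks give the branch numbers. For networks with generic gains and generic high-order blocks, quadratically many setpoints determine the structures of least complexity up to equivalence, and equivalent structures cannot be separated. The optimal number of setpoints, general networks with fewer nonlinearities, and the effect of noise remain open.

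### Appendix 1: Proof of Lemma 3

1) The polynomial $\Delta=D-N$ is the signed sum of the monomials of all unions of non-touching directed cycles of $\hat\Gamma$. Its irreducibility is a classical fact going back to Frobenius, and we include the argument.

Suppose that $\Delta=\Delta_1\Delta_2$ with nonconstant polynomial factors. Every $w_e$ has degree one in $\Delta$, so it occurs in exactly one factor. This splits the branches into two nonempty classes. The monomials of $\Delta$ are exactly the products of a monomial of $\Delta_1$ and a monomial of $\Delta_2$.

Both factors have a constant term, so their monomials also occur in $\Delta$. Hence each directed cycle lies in one class. Cycles from different classes do not touch, because their product occurs in $\Delta$. Every branch lies on a directed cycle, so the two classes have no common node. This contradicts the connectedness of $\hat\Gamma$.

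A nonconstant common polynomial factor of $N$ and $D$ would thus be a constant multiple of $\Delta$. But $\Delta$ does not divide $D$, since $D$ does not involve the branches leaving the input. Finally, a common Laurent factor on $T$ that is not a monomial would give a nonconstant common polynomial factor.

2) The Newton polytope of a product is the Minkowski sum of those of the factors. The polytope of $D(th)$ is the convex hull of $\mathcal D$, and it contains that of the dividend. A nonzero quotient therefore has Newton polytope $\{0\}$.

3) Let $\theta_j=t_j\,\partial/\partial t_j$ in coordinates on $T$. Suppose that $\theta=\sum_j\mu_j\theta_j$, with constant $\mu_j$, annihilates $N/D$. Then $D\,\theta N=N\,\theta D$. By 1) and 2), $\theta D$ is a constant multiple of $D$. Its constant term is zero, so $\theta D=0$ and then $\theta N=0$. Thus $\mu\cdot a=0$ for all $a\in\mathcal D\cup\mathcal N$. These vectors generate $\Lambda$, so $\mu=0$.

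The functions $\theta_j(N/D)$ are therefore linearly independent. Hence $\det[\theta_j(N/D)(h_l)]_{j,l}$ is a nonzero rational function of $h_1,\dots,h_d$ with rational coefficients. It is defined and nonzero at the given points, where it is the Jacobian determinant of the $d$ functions at $t=(1,\dots,1)$. □

### Appendix 2: Proof of Theorem 6

*Necessity.* Take a model (2) that reproduces the family. Its gains are continuous in $s$. Let $Z$ be the finite set of poles of its blocks, and put
$$\Psi_s=A_s-B_s\tilde Q_s .$$
Equation (2) gives $G_s=\tilde P_s(1-G_s\tilde Q_s)$, and hence
$$B_s=\tilde P_s\Psi_s,\qquad A_s=\Psi_s+B_s\tilde Q_s. \tag{5}$$
Every loop has a delay, so $\tilde P_s(0)\tilde Q_s(0)=0$. It follows that $B_s(0)=\tilde P_s(0)$ and $\Psi_s(0)=1$.

The functions $\Psi_s$ have bounded degree, and their finite poles lie in $Z$. By (5), a zero of $\Psi_s$ outside $Z$ is a common zero of $B_s$ and $A_s$. For a dense set of setpoints, all finite zeros and poles of $\Psi_s$ therefore lie in $Z$. Only finitely many rational functions of bounded degree have this property and take the value one at $x=0$. By continuity and connectedness, $\Psi_s$ equals one function $\tilde\Psi$ on the whole interval.

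Suppose that the zeros move. The identity $A_s-\tilde\Psi=B_s\tilde Q_s$ shows that $\tilde\Psi$ is the interpolant $\Psi$. By (5), $\tilde P_s=P_s$ and $\tilde Q_s=Q_s$, which gives a), b) and c).

For the degree bound, choose $n_{FB}+1$ setpoints successively, so that each $B_{s_k}$ has a zero that none of the earlier ones has. The functions $1/B_{s_k}$ are then linearly independent. By c), there is a nontrivial relation $\sum_k\mu_kQ_{s_k}=0$. It gives
$$\Psi=\frac{\sum_k\mu_kA_{s_k}/B_{s_k}}{\sum_k\mu_k/B_{s_k}},$$
which has degree at most $(n_{FB}+1)n$.

Suppose instead that the zeros are fixed, so that $B_s=b(s)B_{s_0}$ with $b(s)\ne0$, and $\Psi=A_{s_0}$. Then (5) gives
$$P_s=b(s)G_{s_0},\qquad Q_s=\tilde Q_s-\tilde Q_{s_0}/b(s).$$
Conditions b) and c) follow.

*Sufficiency.* Choose bases $F_i$ and $H_j$ of the spans of the $P_s$ and of the $Q_s$. They lie in $\mathcal S$. Write
$$P_s=\sum_i\gamma_i(s)F_i,\qquad Q_s=\sum_j\beta_j(s)H_j .$$
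The coefficients are continuous. Indeed, near any setpoint $s_1$ they are fixed linear combinations of the values of (4) at finitely many points, which can be chosen to avoid the zeros and poles of $B_{s_1}$ and $\Psi$.

By (4), $1+P_sQ_s=A_s/\Psi$. Hence $P_s/(1+P_sQ_s)=G_s$ and $P_s(0)Q_s(0)=0$, where $P_s(0)=B_s(0)$. By Assumption 1-iii and continuity, either all $F_i$ or all $H_j$ have a delay. The loop is internally stable, because
$$\sigma_s:=\frac1{1+P_sQ_s}=1-G_sQ_s\in\mathcal S .$$

It remains to construct the nonlinearities. Since $G_s=P_s\sigma_s$ and $G_s(1)\neq0$, we also have $\sigma_s(1)\ne0$. Fix a setpoint $s_0$ and put
$$v(s)=s_0+\int_{s_0}^s\sigma_r(1)\,dr,\qquad y(s)=\int_{s_0}^sG_r(1)\,dr .$$
Both functions have continuous derivatives without zeros. The formulas
$$f_i(v(s))=\int_{s_0}^s\gamma_i(r)v'(r)\,dr,\qquad \phi_j(y(s))=\int_{s_0}^s\beta_j(r)y'(r)\,dr$$
thus define continuously differentiable functions, which we extend affinely to $\mathbb R$. They satisfy
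$$y(s)=\sum_iF_i(1)f_i(v(s)),\qquad v(s)=s-\sum_jH_j(1)\phi_j(y(s)),$$
because both sides agree at $s_0$ and have the same derivative.

Take the forward branches to be $f_i$ followed by $F_i$, and the feedback branches to be $\phi_j$ followed by $H_j$. This model has the equilibrium $(v(s),y(s))$, with gains $\gamma_i(s)$ and $\beta_j(s)$. Any surplus branches are set to zero. □

### Appendix 3: Proof of Theorem 8

Primes refer to $\Gamma'$, and $d'=d(\Gamma')$. We use two classical results.

(R) On a product of two irreducible complex algebraic varieties, a regular function without zeros is a product of such functions on the two factors (Rosenlicht, 1961).

(C) Any two maximal tori of a complex linear algebraic group are conjugate (Borel, 1991, §11.3).

Let $K_0$ be the field generated by the finitely many numbers that are fixed in Assumption 2. It is countable, so almost all values of the free parameters are algebraically independent over $K_0$. We prove the theorem for these values. In particular, $F_e(1)\neq0$ on every branch.

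*Sufficiency.* Let $\lambda:\Lambda'\to\Lambda$ be an equivalence, and fix $e\in E$. The homomorphism $a'\mapsto\lambda(a')_e$ can be written as $\sum_{e'}\kappa_{e'}a'_{e'}$ with integers $\kappa_{e'}$, using the coordinates outside a spanning tree of $\hat\Gamma'$. It is nonnegative on every directed cycle.

We apply the usual shortest-path reweighting (Johnson, 1977). Let $\pi$ be the shortest distance from a fixed node of $\hat\Gamma'$ for the lengths $\kappa_{e'}$. Then
$$m_{ee'}=\kappa_{e'}+\pi(\text{tail of }e')-\pi(\text{head of }e')$$
is a nonnegative integer, and $\lambda(a')_e=\sum_{e'}m_{ee'}a'_{e'}$ for every circulation $a'$. Define
$$F'_{e'}=\prod_eF_e^{m_{ee'}}\in\mathcal S,\qquad \gamma'_{e'}(s_k)=\prod_e\gamma_e(s_k)^{m_{ee'}} .$$
Corresponding paths and loops now have the same dynamics and the same gains. Since touching is preserved, $N'(w')=N(w)$ and $D'(w')=D(w)$. Lemma 4 provides the model.

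*Necessity.* Suppose that a model with structure $\Gamma'$, where $d'\le d$, reproduces the data.

**Step 1: from $M$ setpoints to an identity.** Choose distinct rational numbers $x_1,\dots,x_M\in(0,1)$ at which no tree block vanishes. Define $g_j,h_j\in T$ by
$$g_j^a=\gamma(s_j)^a,\qquad h_j^a=F(x_j)^a .$$
In the basis of fundamental cycles, their coordinates are the numbers $\gamma_e(s_j)$ and $b_e(x_j)$ of the free branches, multiplied by nonzero elements of $K_0$. Each $b_e$ has at least $M$ coefficients, so its $M$ values are independent linear forms in them. The $2Md$ coordinates are therefore algebraically independent over $K_0$. Also define $h_*$ by $h_*^a=F^a$, with coordinates in $\mathbb C(x)$.

For the candidate, let $g_j',h_j',h_*'$ be the lists of the corresponding products along its paths and loops. Some entries may vanish. However, each list lies in the Zariski closure of $T'$, embedded by its values on the paths and loops. This closure is irreducible, has dimension $d'$, and is defined over $\mathbb Q$. Adjoining one list to a field thus raises the transcendence degree by at most $d'$.

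With entrywise products, the equality of the linearizations gives
$$N(gh)\,D'(g'h')=N'(g'h')\,D(gh) \tag{6}$$
whenever $(g,g')=(g_j,g_j')$ and $(h,h')$ is $(h_l,h_l')$ or $(h_*,h_*')$. In these cases $D(gh)$ and $D'(g'h')$ are nonzero, by internal stability.

Define three fields:
$$K_1=K_0(g_j,h_j: j\le d),\qquad K=\overline{K_1(g_j',h_j':j\le d)}\subset\mathbb C,\qquad K_*=K(h_*,h_*')\subset\mathbb C(x),$$
where the bar denotes algebraic closure. The transcendence degree of $K_*$ over $K_1$ is at most
$$2dd'+d+d'\le 2d^2+2d<M-d .$$

There is an index $j>d$ for which the $2d$ coordinates of $(g_j,h_j)$ are algebraically independent over $K_*$. Otherwise the $M-d$ remaining pairs would have transcendence degree at most $(M-d)(2d-1)$ over $K_*$. They would then have transcendence degree less than $2d(M-d)$ over $K_1$, which is false. Fix such a $j$.

By Lemma 3-3, the $d$ numbers
$$(N/D)(g_jh_l)=(N'/D')(g_j'h_l'),\qquad l\le d,$$
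are algebraically independent over $K$. They lie in both $K(g_j)$ and $K(g_j')$. It follows that $d'=d$, that $g_j'$ is a generic point of $T'$ over $K$, and that $g_j'$ is algebraic over $K(g_j)$. The numbers $(N/D)(g_lh_j)$, $l\le d$, give the same conclusions for $h_j'$ and $h_j$.

Let $W$ and $Y$ be the Zariski closures over $K$ of $(g_j,g_j')$ and $(h_j,h_j')$ in $T\times T'$. Each has dimension $d$ and projects dominantly onto both $T$ and $T'$. As $K$ is algebraically closed, $W$, $Y$ and $W\times Y$ are irreducible over every extension field.

The point $(g_j,g_j',h_j,h_j')$ has transcendence degree $2d$ over $K$, so it is generic in $W\times Y$. Hence (6) holds on all of $W\times Y$. Likewise, $(g_j,g_j')$ is generic in $W$ over $K_*$. Hence (6) with $(h,h')=(h_*,h_*')$ holds on all of $W$, identically in $x$. From now on we work over $\mathbb C$.

**Step 2: comparing numerators and denominators.** Replace $W$ and $Y$ by dense open subsets on which both projections are étale. Then $W\times Y$ is smooth, and the maps to $T$ and $T'$ given by $gh$ and $g'h'$ are submersions. By Lemma 3-1, the common zeros of $N(gh)$ and $D(gh)$ have codimension at least two. The same is true for $N'(g'h')$ and $D'(g'h')$.

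The function
$$\frac{D(gh)}{D'(g'h')}=\frac{N(gh)}{N'(g'h')}$$
and its inverse are thus regular outside a set of codimension at least two. On a smooth variety they are then regular everywhere. By (R), there are functions $\alpha$ on $W$ and $\eta$ on $Y$, without zeros, such that
$$D(gh)=\alpha\eta\,D'(g'h'),\qquad N(gh)=\alpha\eta\,N'(g'h') .$$

Distinct monomials in $h$ are linearly independent on $Y$, and so are distinct monomials in $h'$. Taking linear spans as $(h,h')$ runs over $Y$ gives two equalities of spaces of functions on $W$:
$$
\begin{aligned}
U_{\mathcal D}&:=\operatorname{span}\{g^a:a\in\mathcal D\}=\alpha\operatorname{span}\{g'^{\,a'}:a'\in\mathcal D'\},\\
U_{\mathcal N}&:=\operatorname{span}\{g^a:a\in\mathcal N\}=\alpha\operatorname{span}\{g'^{\,a'}:a'\in\mathcal N'\}.
\end{aligned} \tag{7}
$$

**Step 3: the delays make $\alpha$ constant.** For small $x\ne0$ we have $h_*(x)\in T$. By (7), the functions $\alpha D'(g'h_*'(x))$ and $\alpha N'(g'h_*'(x))$ are Laurent polynomials in $g$, and the first belongs to $U_{\mathcal D}$. By (6) and Lemma 3-1, it is divisible by $D(gh_*(x))$. Lemma 3-2 now gives
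$$\alpha\,D'(g'h_*'(x))=\rho(x)\,D(gh_*(x)),$$
with a number $\rho(x)$ that does not depend on the point of $W$.

Every loop of both models has a delay, so both determinants tend to one as $x\to0$. Thus $\alpha=\lim_{x\to0}\rho(x)$ at every point of $W$. So $\alpha$ is a nonzero constant, and it can be omitted from (7).

**Step 4: recovering the exponents.** This step adapts the maximal-torus argument for isomorphisms of toric varieties (Demushkin, 1982; Knop and Sinn, 2019).

Let $R$ be the algebra of functions on $W$ generated by $U=U_{\mathcal D}\oplus U_{\mathcal N}$. Let $\mathcal G$ be the group of linear automorphisms of $U$ that preserve both summands and extend to automorphisms of $R$. It is the stabilizer in $GL(U_{\mathcal D})\times GL(U_{\mathcal N})$ of the kernel of $\operatorname{Sym}(U)\to R$, so it is a linear algebraic group.

The torus $T$ embeds in $\mathcal G$ through $g^a\mapsto t^ag^a$, because $\mathcal D\cup\mathcal N$ generates $\Lambda$. Its weights on $U$ are distinct. An element of $\mathcal G$ that commutes with $T$ therefore has the form $g^a\mapsto\mu_ag^a$. Since this element is multiplicative, $a\mapsto\mu_a$ extends to a homomorphism $\Lambda\to\mathbb C^*$, so the element lies in $T$. Hence $T$ is a maximal torus of $\mathcal G$. By (7), the same argument applies to $T'$.

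By (C), $T$ and $T'$ are conjugate in $\mathcal G$. Conjugation induces an isomorphism $\lambda:\Lambda'\to\Lambda$ of their character groups that matches the weights on each summand of $U$. Therefore
$$\lambda(\mathcal D')=\mathcal D,\qquad\lambda(\mathcal N')=\mathcal N .$$

**Step 5: recovering paths and loops.** The only directed cycles of $\hat\Gamma$ contained in an element of $\mathcal D\cup\mathcal N$ are its components. This gives three descriptions:

- The loops are the nonzero elements of $\mathcal D$ that are not the sum of two nonzero elements of $\mathcal D$.
- The paths are the elements of $\mathcal N$ that are not the sum of an element of $\mathcal N$ and a loop.
- A loop $c$ does not touch a path or loop $b$ exactly when $b+c\in\mathcal D\cup\mathcal N$.

All three are preserved by $\lambda$, and two paths always touch. Hence $\lambda$ is an equivalence. □
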